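\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\argmin}{\mathop{\rm arg~min}\limits}
\newcommand{\dez}{\operatorname{dez}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\mathrm{T}}

\title{\LARGE \bf
Maximum Hands-off Control of Linear Time-Invariant Systems without Normality:
Convex Selection and Sharp Switching Bounds
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A maximum hands-off control steers a plant to the origin with the shortest possible support under a magnitude constraint.
For linear time-invariant systems, such controls are known to be the $L^1$-optimal controls with values in $\{0,\pm1\}$.
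Without normality, however, $L^1$ optimization may miss them, and they may switch infinitely often.
We show that, for every linear time-invariant system with componentwise bounded inputs and every feasible initial state, two successive convex problems single out one maximum hands-off control.
This control depends continuously in $L^1$ on the initial state.
Each of its inputs switches at most $2n-1+2\omega T/\pi$ times, where $n$ is the order of the plant, $T$ is the horizon, and $\omega$ is the largest imaginary part of an eigenvalue.
The earlier bound, $2n(1+\omega T/\pi)$ per input, required normality.
The integer form of our bound is attained for all $n\geq2$, $\omega$, and $T$.
A plant-dependent form is, for every plant, within one switching per input of the worst case over initial states.
For controllable single-input plants, we also find the exact worst case over the initial states at which the $L^0$ and $L^1$ problems have different solution sets.
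\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
An actuator that is turned off consumes no fuel and needs no communication.
{\em Maximum hands-off control}, introduced by Nagahara, Quevedo, and Ne\v{s}i\'c~\cite{NagQueNes16}, exploits this by minimizing the $L^0$ norm of the control, that is, the length of its support.
To use such a control, one needs a tractable way of finding it and a bound on how often it turns the actuator on and off.

Both are available under the normality assumption.
If the matrix $A$ is nonsingular and the plant is controllable from each of its $m$ inputs, then the maximum hands-off control is the $L^1$-optimal control, and it has at most
\begin{equation}
 2nm(1+\omega T/\pi)
 \label{eq:old}
\end{equation}
discontinuities~\cite{NagQueNes16}.
Here $n$ is the order of the plant, $T$ is the horizon, and $\omega$ is the largest imaginary part of an eigenvalue of $A$.
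Related counts are given in~\cite{Sar} for time-fuel optimal control with real eigenvalues, and in~\cite{Dal,Qin} for time-optimal control.

Normality can fail even for the double integrator.
For single-input plants, Ikeda and Nagahara~\cite{IkeNag15} proved without normality that maximum hands-off controls exist and are precisely the $L^1$-optimal controls with the {\em bang-off-bang property}, that is, with values in $\{0,\pm1\}$; see also~\cite{Cha}.
Their proof uses Grimmell's existence theorem for piecewise continuous fuel-optimal controls~\cite{Grim}.
Ikeda and Kashima~\cite{IkeKas} extended the characterization to general linear systems.
It does not say how to pick a sparse control out of the $L^1$-optimal ones, and Ikeda~\cite{Ike24} therefore proposed non-convex penalties that are always exact.
Under further hypotheses, the $L^1$ approach has been carried over to infinite-dimensional~\cite{IkeNag25} and uncertain~\cite{GanKas} systems.
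A recent survey is~\cite{Bal}.

In this article, we strengthen the theorem of~\cite{IkeNag15} for linear time-invariant systems with any number of inputs, each bounded by $1$ in magnitude.
We assume neither normality nor controllability.
We minimize an exponentially weighted $L^1$ norm over the $L^1$-optimal controls, and show that this convex problem has a unique solution, which is a maximum hands-off control (Theorem~\ref{thm:main}).
The solution is continuous in the initial state (Theorem~\ref{thm:cont}), and each of its inputs switches at most $2(n+\nu)-1$ times, where
\begin{equation}
 \nu\triangleq\max\{\lceil\omega T/\pi\rceil-1,\,0\}.
 \label{eq:nu}
\end{equation}
Thus the product of $n$ and $\omega T$ in \eqref{eq:old} becomes a sum.
For all $n\geq2$, $m$, $\omega$, and $T$, some plant attains the new bound.
Moreover, for each individual plant we locate the number of switchings needed at the worst initial state to within one per input (Theorem~\ref{thm:sharp}).
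For controllable single-input plants, we determine exactly the worst case over the states at which $L^1$ optimization can fail (Theorem~\ref{thm:singular}).

Several of our tools are classical.
Selecting an extreme solution by one more linear criterion goes back to the Markov moment problem~\cite{KreNud} and to lexicographic arguments in control~\cite{Ole}.
Our count of zeros of exponential polynomials is due to Voorhoeve~\cite{Voo}.
Viewing step functions as points of a sphere is an idea of Hobby and Rice~\cite{HobRic}.

Section~\ref{sec:math} fixes the notation.
Section~\ref{sec:problem} formulates the problem and proves the main theorem, and Section~\ref{sec:cont} proves continuity.
Section~\ref{sec:sharp} gives the lower bounds and treats the singular states.
Section~\ref{sec:example} works out two examples, and Section~\ref{sec:conclusion} concludes.

\section{MATHEMATICAL PRELIMINARIES}
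\label{sec:math}
Signals are measurable functions on $[0,T]$, and signals that agree almost everywhere are identified.
For $u=(u_1,\dots,u_m)$ and $p\in\{1,2\}$, we put
\[
 \|u\|_0\triangleq\sum_{j=1}^m\mu(\{u_j\neq0\}),\quad
 \|u\|_p^p\triangleq\sum_{j=1}^m\int_0^T|u_j|^p\,dt,
\]
where $\mu$ is the Lebesgue measure.
We write $\mathbf 1_E$ for the indicator function of a set $E$.
Bounded closed convex subsets of $L^2$ are weakly sequentially compact, and continuous convex functionals on $L^2$ are weakly lower semicontinuous.

For a convex set $\mathcal Z\subset\mathbb R^n$, the {\em relative interior} $\ri\mathcal Z$ is the interior of $\mathcal Z$ in its affine hull.
If $\eta\in\mathcal Z\setminus\ri\mathcal Z$, then some linear function is non-constant on $\mathcal Z$ and attains its maximum over $\mathcal Z$ at $\eta$.
If $\eta\in\ri\mathcal Z$, then every finite convex function on $\mathcal Z$ has a subgradient at $\eta$.
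See~\cite[Cor.~11.6.2 and Thm.~23.4]{Roc}.

The unit sphere of $\mathbb R^{\ell+1}$ is denoted by $\mathbb S^\ell$.
Every continuous map $\mathbb S^d\to\mathbb S^\ell$ with $d<\ell$ is homotopic to a constant map, whereas the identity of $\mathbb S^d$ is not~\cite{Hat}.

The {\em number of switchings} $N(v)$ of a scalar signal $v$ is the least number of discontinuities in $(0,T)$ of a step function that represents $v$.
We set $N(v)=\infty$ if there is no such function.
The signals with values in a fixed finite set and with $N(v)\leq\ell$ form a compact subset of $L^2$, since they form finitely many continuous images of the simplex $\{0\leq t_1\leq\dots\leq t_\ell\leq T\}$.

Let $f$ be real analytic on $\mathbb R$.
We say that $f$ {\em alternates} at $t_0<\dots<t_\ell$ if $f(t_0),\dots,f(t_\ell)$ are non-zero and have alternating signs.
The {\em number of sign changes} $S(f)$ is the largest $\ell$ for which such points exist in $[0,T]$, and $S(0)\triangleq0$.
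If $f\not\equiv0$, then $f$ has finitely many zeros in $[0,T]$, and $S(f)=N(\mathbf 1_{\{f>0\}})$.
The {\em dead-zone function} $\dez z$ equals $1$ for $z>1$, $-1$ for $z<-1$, and $0$ otherwise.

\begin{lemma}
\label{lem:cross}
Every real analytic $f$ satisfies
\[
 S(f)\leq S(f')+1,\qquad N(\dez f)\leq S(f)+S(f')+1.
\]
\end{lemma}
\begin{proof}
We may assume that $f$ is not constant.
The sign changes of $f'$ divide $[0,T]$ into $S(f')+1$ intervals, on each of which $f$ is strictly monotone.
At a dividing point, $f$ has a strict local extremum and crosses no level.
Inside each interval, it crosses each level at most once.
The level $0$ gives the first inequality.

The switchings of $\dez f$ are the crossings of the levels $\pm1$.
An interval contains two of them only if $f$ changes sign inside it, and this happens for at most $S(f)$ intervals.
The second inequality follows.
\end{proof}

\section{MAXIMUM HANDS-OFF CONTROL PROBLEM}
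\label{sec:problem}
The plant is
\begin{equation}
 \dot x(t)=Ax(t)+Bu(t),\quad 0\leq t\leq T,
 \label{eq:plant}
\end{equation}
with $A\in\mathbb R^{n\times n}$, $B=[b_1,\dots,b_m]\in\mathbb R^{n\times m}$, and a fixed horizon $T>0$.
Unless stated otherwise, $A$ and $B$ are arbitrary.
Put $\mathcal M\triangleq\{1,\dots,m\}$ and, for $J\subset\mathcal M$,
\[
 g_j(t)\triangleq-e^{-At}b_j,\qquad
 \Phi_J(u)\triangleq\sum_{j\in J}\int_0^Tg_ju_j\,dt.
\]
We abbreviate $\Phi_{\mathcal M}$ to $\Phi$.
A control $u$ steers $x(0)=\xi$ to $x(T)=0$ exactly when $\Phi(u)=\xi$.
The set of {\em feasible controls} and the {\em reachable set} are
\begin{align*}
 \mathcal U(\xi)&\triangleq\{u:\Phi(u)=\xi,\ |u_j|\leq1\text{ for all }j\in\mathcal M\},\\
 \mathcal R&\triangleq\{\xi\in\mathbb R^n:\mathcal U(\xi)\neq\emptyset\}.
\end{align*}

\begin{problem}[maximum hands-off control problem]
\label{prob:L0}
Given $\xi\in\mathcal R$, minimize $\|u\|_0$ over $\mathcal U(\xi)$.
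\end{problem}

We denote its solution set by $\mathcal U_0^\ast(\xi)$ and its optimal value by $V(\xi)$.
The corresponding objects for the cost $\|u\|_1$ are $\mathcal U_1^\ast(\xi)$ and $V_1(\xi)$.

Let $\chi(z)\triangleq\det(zI+A)$, and fix a real number $\sigma$ with
\begin{equation}
 \chi(\sigma)\neq0.
 \label{eq:sigma}
\end{equation}
This excludes at most $n$ values of $\sigma$.
We will solve Problem~\ref{prob:L0} through the following problem, both stages of which are convex.

\begin{problem}[two-stage convex problem]
\label{prob:two}
Given $\xi\in\mathcal R$, compute $V_1(\xi)$, and then minimize
\[
 C_\sigma(u)\triangleq\sum_{j=1}^m\int_0^Te^{\sigma t}|u_j(t)|\,dt
\]
subject to $u\in\mathcal U(\xi)$ and $\|u\|_1\leq V_1(\xi)$.
\end{problem}

\subsection{Switching Functions}
For $q\in\mathbb R^n$, the {\em switching function} of the $j$-th input is $\varphi_j^q\triangleq q^\tr g_j$.
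From $g_j'=-Ag_j$ and the Cayley--Hamilton theorem, we obtain
\begin{equation}
 (\varphi_j^q)'=\varphi_j^{-A^\tr q},\qquad \chi(d/dt)\,\varphi_j^q=0.
 \label{eq:ode}
\end{equation}
If $(A,b_j)$ is controllable, then $q\mapsto\varphi_j^q$ is injective.
By comparing dimensions, every real solution of $\chi(d/dt)f=0$ is then a switching function of the $j$-th input.

\begin{definition}
The {\em oscillation index} of $J\subset\mathcal M$ is
\[
 K_J\triangleq\max_{q\in\mathbb R^n}\sum_{j\in J}S(\varphi_j^q).
\]
We write $K_j$ for $K_{\{j\}}$ and $K$ for $K_{\mathcal M}$.
\end{definition}

The index depends only on the plant and the horizon.
It is finite by the next proposition, in which $\nu$ is given by \eqref{eq:nu}.

\begin{proposition}
\label{pro:K}
We have $K_j\leq n-1+\nu$ for every $j$.
If $(A,b_j)$ is controllable, then $K_j\geq\max\{n-1,\lceil\omega T/\pi\rceil\}$.
\end{proposition}
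\begin{proof}
The upper bound is an instance of Voorhoeve's estimates~\cite{Voo}.
The Appendix proves both bounds.
\end{proof}

Without normality, different inputs may be governed by different vectors $q$.
The following lemma merges such vectors.

\begin{lemma}
\label{lem:merge}
For $p,q\in\mathbb R^n$, there is a vector $p\triangleright q\in\mathbb R^n$ such that, for every $j$, we have
$S(\varphi_j^{p\triangleright q})\geq S(\varphi_j^p)$,
and $\varphi_j^{p\triangleright q}$ is a positive multiple of $\varphi_j^q$ whenever $\varphi_j^p\equiv0$.
\end{lemma}
\begin{proof}
For each $j$ with $\varphi_j^p\not\equiv0$, choose $S(\varphi_j^p)+1$ points of $[0,T]$ at which $\varphi_j^p$ alternates.
Take $p\triangleright q=p+\delta q$, with $\delta>0$ so small that the signs at these points are preserved.
\end{proof}

\subsection{Structure of $L^1$-Optimal Controls}
Let $J\subset\mathcal M$, and assign to each $j\in J$ an interval $I_j$, which is $[-1,1]$, $[0,1]$, or $[-1,0]$.
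We call $u=(u_j)_{j\in J}$ {\em admissible} if each $u_j$ takes values in $I_j$, and we define
\begin{align*}
 \mathcal Z_J&\triangleq\{\Phi_J(u):u\text{ is admissible}\},\\
 \mathcal W_J(\eta)&\triangleq\{u\text{ admissible}:\Phi_J(u)=\eta\},
\end{align*}
with $\mathcal Z_\emptyset=\{0\}$.
The set $\mathcal Z_J$ is convex and contains $0$.
Every bounded signal is a linear combination of admissible ones.
Hence the affine hull of $\mathcal Z_J$ is the range $E_J$ of $\Phi_J$ on bounded signals.

We first remove the inputs that are forced by the terminal condition.

\begin{lemma}
\label{lem:reduce}
For $\eta\in\mathcal Z_J$, there exist $J'\subset J$ and $p\in\mathbb R^n$ with the following properties.
\begin{itemize}
\item[(a)] For $j\in J\setminus J'$, all elements of $\mathcal W_J(\eta)$ have the same $j$-th component $\bar u_j$.
Its values are endpoints of $I_j$, and $N(\bar u_j)\leq S(\varphi_j^p)$.
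\item[(b)] For $j\in J'$, we have $\varphi_j^p\equiv0$.
\item[(c)] The vector $\eta'\triangleq\eta-\Phi_{J\setminus J'}(\bar u)$ lies in $\ri\mathcal Z_{J'}$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $|J|$.
If $\eta\in\ri\mathcal Z_J$, which includes the case $J=\emptyset$, take $J'=J$ and $p=0$.

Otherwise, there is $p_1$ such that $\zeta\mapsto p_1^\tr\zeta$ is non-constant on $\mathcal Z_J$ and maximal at $\eta$.
Then $H\triangleq\{j\in J:\varphi_j^{p_1}\equiv0\}$ is a proper subset of $J$.
Every $u\in\mathcal W_J(\eta)$ maximizes $\sum_{j\in J}\int_0^T\varphi_j^{p_1}u_j\,dt$ among admissible signals.
For $j\in J\setminus H$, it follows that $u_j=\max I_j$ where $\varphi_j^{p_1}>0$ and $u_j=\min I_j$ where $\varphi_j^{p_1}<0$.
This determines $u_j=\bar u_j$, and $N(\bar u_j)=S(\varphi_j^{p_1})$.

The induction hypothesis, applied to $H$ and $\eta-\Phi_{J\setminus H}(\bar u)$, gives a set $J'\subset H$ and a vector $p_2$.
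By Lemma~\ref{lem:merge}, $J'$ and $p=p_1\triangleright p_2$ satisfy (a)--(c).
\end{proof}

Next, let $w>0$ be continuous on $[0,T]$, and consider the cost $C(u)=\sum_{j\in J}\int_0^Tw|u_j|\,dt$ on $\mathcal W_J(\eta)$.
We call $q\in\mathbb R^n$ a {\em multiplier} if some $u\in\mathcal W_J(\eta)$ satisfies
\begin{equation}
 u_j(t)\in\argmin_{v\in I_j}\ \bigl\{w(t)|v|-\varphi_j^q(t)v\bigr\}
 \label{eq:pointwise}
\end{equation}
for all $j\in J$ and almost all $t$.
The next lemma is the minimum principle for this convex problem.

\begin{lemma}
\label{lem:mult}
If $q$ is a multiplier, then the minimizers of $C$ on $\mathcal W_J(\eta)$ are exactly the elements that satisfy \eqref{eq:pointwise}.
If $\eta\in\ri\mathcal Z_J$, then a multiplier exists.
\end{lemma}
\begin{proof}
Put $\mathcal L(u)\triangleq C(u)-q^\tr\Phi_J(u)$.
Comparing $\varphi_j^q$ with $\pm w$ gives a measurable minimizer in \eqref{eq:pointwise}.
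Hence an admissible $u$ minimizes $\mathcal L$ among all admissible signals if and only if it satisfies \eqref{eq:pointwise}.
Since $\mathcal L-C$ is constant on $\mathcal W_J(\eta)$, the first claim follows.

For $\zeta\in\mathcal Z_J$, let $c(\zeta)$ be the minimum of $C$ on $\mathcal W_J(\zeta)$, which is attained by weak compactness.
The function $c$ is finite and convex, so it has a subgradient $q$ at $\eta\in\ri\mathcal Z_J$.
If $u$ attains $c(\eta)$ and $v$ is admissible with $\Phi_J(v)=\zeta$, then
\[
 \mathcal L(v)\geq c(\zeta)-q^\tr\zeta\geq c(\eta)-q^\tr\eta=\mathcal L(u).
\]
Thus $u$ satisfies \eqref{eq:pointwise}.
\end{proof}

Together, these lemmas describe the whole set $\mathcal U_1^\ast(\xi)$.

\begin{lemma}
\label{lem:structure}
Let $\xi\in\mathcal R$.
There exist a partition of $\mathcal M$ into possibly empty sets $J_1,\dots,J_4$, vectors $p,q,\tilde p\in\mathbb R^n$, signs $s_j\in\{\pm1\}$ for $j\in J_3\cup J_4$, and $\{0,\pm1\}$-valued signals $\bar u_j$ for $j\notin J_4$, with the following properties.
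\begin{itemize}
\item[(a)] We have $\varphi_j^p\equiv0$ for $j\notin J_1$, $\varphi_j^q\equiv s_j$ for $j\in J_3\cup J_4$, and $\varphi_j^{\tilde p}\equiv0$ for $j\in J_4$.
\item[(b)] We have
\[
 N(\bar u_j)\leq
 \begin{cases}
  S(\varphi_j^p), & j\in J_1,\\
  S(\varphi_j^q)+S(\varphi_j^{-A^\tr q})+1, & j\in J_2,\\
  S(\varphi_j^{\tilde p}), & j\in J_3.
 \end{cases}
\]
\item[(c)] Put $I_j=s_j[0,1]$ for $j\in J_4$, and $\eta\triangleq\xi-\Phi_{\mathcal M\setminus J_4}(\bar u)$.
Then $\eta\in\ri\mathcal Z_{J_4}$.
A control $u$ belongs to $\mathcal U_1^\ast(\xi)$ if and only if $u_j=\bar u_j$ for $j\notin J_4$ and $(u_j)_{j\in J_4}\in\mathcal W_{J_4}(\eta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:reduce} to $\mathcal M$ and $\xi$, with all intervals equal to $[-1,1]$.
This gives $J'$, $p$, and $\eta'$.
Put $J_1\triangleq\mathcal M\setminus J'$.
The feasible controls are those that equal $\bar u_j$ for $j\in J_1$ and whose other components belong to $\mathcal W_{J'}(\eta')$.

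Since $\eta'\in\ri\mathcal Z_{J'}$, Lemma~\ref{lem:mult} with $w\equiv1$ gives a multiplier $q$.
Thus $L^1$-optimal controls exist, and they are the feasible controls that satisfy \eqref{eq:pointwise} for $j\in J'$.
Let $J_2$ be the set of $j\in J'$ for which $\varphi_j^q$ is neither the constant $1$ nor the constant $-1$.
For $j\in J_2$, the equation $|\varphi_j^q(t)|=1$ has finitely many solutions in $[0,T]$.
Hence \eqref{eq:pointwise} means $u_j=\bar u_j\triangleq\dez\varphi_j^q$, and Lemma~\ref{lem:cross} and \eqref{eq:ode} give the bound in (b).

For $j\in H\triangleq J'\setminus J_2$, we have $\varphi_j^q\equiv s_j\in\{\pm1\}$, and \eqref{eq:pointwise} means $u_j(t)\in s_j[0,1]$.
Apply Lemma~\ref{lem:reduce} again, now to $H$, the intervals $s_j[0,1]$, and the vector $\xi-\Phi_{J_1\cup J_2}(\bar u)$.
Call the resulting subset $J_4$ and the resulting vector $\tilde p$, and put $J_3\triangleq H\setminus J_4$.
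The remaining claims are the conclusions of that lemma.
\end{proof}

\subsection{Maximum Hands-Off Control by Convex Optimization}
Only the inputs in $J_4$ are left undetermined by $L^1$ optimization.
The second stage of Problem~\ref{prob:two} determines them, which leads to our main result.

\begin{theorem}
\label{thm:main}
Consider any plant \eqref{eq:plant}, and let $\sigma$ satisfy \eqref{eq:sigma}.
For each $\xi\in\mathcal R$, Problem~\ref{prob:two} has exactly one solution $u^\xi$.
It is a maximum hands-off control, its components take values in $\{0,\pm1\}$, and
\begin{equation}
 \sum_{j\in J}N(u_j^\xi)\leq2K_J+|J|\quad\text{for every }J\subset\mathcal M.
 \label{eq:main}
\end{equation}
In particular, every input satisfies
\begin{equation}
 N(u_j^\xi)\leq2(n+\nu)-1\leq2n-1+\frac{2\omega T}{\pi}.
 \label{eq:explicit}
\end{equation}
\end{theorem}
\begin{proof}
We use the notation of Lemma~\ref{lem:structure}.
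The constraint set of Problem~\ref{prob:two} is $\mathcal U_1^\ast(\xi)$.
By part (c), the problem amounts to minimizing $\sum_{j\in J_4}\int_0^Te^{\sigma t}|u_j|\,dt$ over $\mathcal W_{J_4}(\eta)$, where $\eta\in\ri\mathcal Z_{J_4}$.
Lemma~\ref{lem:mult} with $w(t)=e^{\sigma t}$ gives a multiplier $r$, and in particular a solution.
For $j\in J_4$, put
\[
 h_j(t)\triangleq s_je^{-\sigma t}\varphi_j^r(t)-1.
\]
If $h_j\equiv0$, then $\varphi_j^r=s_je^{\sigma t}$, and \eqref{eq:ode} gives $\chi(\sigma)=0$, contrary to \eqref{eq:sigma}.
Hence $h_j$ has finitely many zeros in $[0,T]$, and \eqref{eq:pointwise} means $u_j=s_j\mathbf 1_{\{h_j>0\}}$.
Therefore the solution $u^\xi$ is unique and bang-off-bang.
For every $v\in\mathcal U(\xi)$,
\begin{equation}
 \|u^\xi\|_0=\|u^\xi\|_1\leq\|v\|_1\leq\|v\|_0,
 \label{eq:chain}
\end{equation}
so $u^\xi\in\mathcal U_0^\ast(\xi)$.

We now count the switchings.
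With $\tilde r\triangleq-(A^\tr+\sigma I)r$, we have $h_j'=s_je^{-\sigma t}\varphi_j^{\tilde r}$.
Lemma~\ref{lem:cross} yields
\begin{equation}
 N(u_j^\xi)=S(h_j)\leq S(\varphi_j^{\tilde r})+1,\quad j\in J_4.
 \label{eq:J4}
\end{equation}
Define
\[
 y\triangleq p\triangleright q,\qquad z\triangleq(-A^\tr q)\triangleright(\tilde p\triangleright\tilde r).
\]
For $j\in J_3\cup J_4$, the function $\varphi_j^q$ is constant, so $\varphi_j^{-A^\tr q}\equiv0$.
Lemmas~\ref{lem:merge} and~\ref{lem:structure}(a) thus give
\begin{align*}
 &S(\varphi_j^y)\geq S(\varphi_j^p), && j\in J_1,\\
 &S(\varphi_j^y)=S(\varphi_j^q),\ \ S(\varphi_j^z)\geq S(\varphi_j^{-A^\tr q}), && j\in J_2,\\
 &S(\varphi_j^z)\geq S(\varphi_j^{\tilde p}), && j\in J_3,\\
 &S(\varphi_j^z)=S(\varphi_j^{\tilde r}), && j\in J_4.
\end{align*}
Combining these with Lemma~\ref{lem:structure}(b) and \eqref{eq:J4}, we obtain
\[
 N(u_j^\xi)\leq S(\varphi_j^y)+S(\varphi_j^z)+1,\quad j\in\mathcal M.
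\]
Since $y$ and $z$ do not depend on $j$, summation over $J$ gives \eqref{eq:main}.
Taking $J=\{j\}$ and using Proposition~\ref{pro:K} and $\nu\leq\omega T/\pi$, we get \eqref{eq:explicit}.
\end{proof}

The chain \eqref{eq:chain} recovers the relations of~\cite{IkeNag15,IkeKas}, namely $V=V_1$ and
\begin{equation}
 \mathcal U_0^\ast(\xi)=\{u\in\mathcal U_1^\ast(\xi):u\text{ is bang-off-bang}\}.
 \label{eq:known}
\end{equation}
If $A$ is nonsingular, then by \eqref{eq:ode} no switching function is a non-zero constant.
In that case $J_4=\emptyset$, and
\begin{equation}
 \mathcal U_0^\ast(\xi)=\mathcal U_1^\ast(\xi)=\{u^\xi\}.
 \label{eq:nonsingular}
\end{equation}
Under the hypotheses of \eqref{eq:old}, our bound \eqref{eq:explicit} therefore concerns the same control as \eqref{eq:old}.
For $m=1$, $n=10$, and $\omega T=20\pi$, it lowers the estimate from $420$ to $57$.

\section{CONTINUITY IN THE INITIAL STATE}
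\label{sec:cont}
The value function $V$ is shown in~\cite{IkeNag15} to be continuous for controllable single-input plants.
We now prove that the control $u^\xi$ itself is continuous, for every plant and up to the boundary of $\mathcal R$.
Continuous selections of a related kind are known for vector measures~\cite{Sam}.
We need a lemma that corrects small errors in the terminal condition.

\begin{lemma}
\label{lem:correct}
Let $\eta\in\ri\mathcal Z_J$ and $u\in\mathcal W_J(\eta)$, and let $\eta_k\in E_J$ converge to $\eta$.
Then, for large $k$, there exist $v^k\in\mathcal W_J(\eta_k)$ that converge uniformly to $u$.
\end{lemma}
\begin{proof}
The set $\mathcal Z_J$ contains a closed ball of $E_J$ with center $\eta$ and some radius $\rho>0$.
Put $\varepsilon_k\triangleq\|\eta_k-\eta\|/\rho$.
Then $\eta_k=(1-\varepsilon_k)\eta+\varepsilon_k\Phi_J(\tilde v^k)$ for some admissible $\tilde v^k$.
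Once $\varepsilon_k\leq1$, take $v^k=(1-\varepsilon_k)u+\varepsilon_k\tilde v^k$.
\end{proof}

\begin{theorem}
\label{thm:cont}
In the setting of Theorem~\ref{thm:main}, let $\xi_k\to\xi$ in $\mathcal R$. Then
\[
 \|u^{\xi_k}-u^\xi\|_0\leq\|u^{\xi_k}-u^\xi\|_1\to0.
\]
In particular, $V$ is continuous on $\mathcal R$.
\end{theorem}
\begin{proof}
Write $u^k\triangleq u^{\xi_k}$.
It suffices to find, in every subsequence, a further subsequence that converges to $u^\xi$.
We may therefore assume that $u^k$ converges weakly in $L^2$ to some $\hat u$, which belongs to $\mathcal U(\xi)$.

First, we show that $\hat u$ is $L^1$-optimal.
Apply Lemma~\ref{lem:reduce} to $\mathcal M$ and $\xi$ with the intervals $[-1,1]$, and let $J'$ and $\eta'$ be as given there.
Then
\[
 \Phi_{J'}(u^k)\to\Phi_{J'}(\hat u)=\eta'=\Phi_{J'}(u^\xi).
\]
By Lemma~\ref{lem:correct}, we can replace the components $u_j^k$, $j\in J'$, by signals that converge uniformly to $u_j^\xi$, without leaving $\mathcal U(\xi_k)$.
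For $j\notin J'$, we have $\|u_j^k\|_1\leq T=\|u_j^\xi\|_1$.
The $L^1$ optimality of $u^k$ thus implies
\begin{equation}
 \limsup_{k\to\infty}\|u^k\|_1\leq\|u^\xi\|_1.
 \label{eq:limsup}
\end{equation}
By weak lower semicontinuity, $\hat u\in\mathcal U_1^\ast(\xi)$.

Next, we show that $\hat u=u^\xi$.
In the notation of Lemma~\ref{lem:structure} for $\xi$, we have $\hat u_j=u_j^\xi$ for $j\notin J_4$, and $\Phi_{J_4}(u^k)\to\eta$.
Lemma~\ref{lem:correct}, with the intervals $s_j[0,1]$, gives signals $v_j^k$, $j\in J_4$, that converge uniformly to $u_j^\xi$ and satisfy $\Phi_{J_4}(v^k)=\Phi_{J_4}(u^k)$.
Since $\varphi_j^q\equiv s_j$ on $J_4$,
\[
 \sum_{j\in J_4}\|v_j^k\|_1=q^\tr\Phi_{J_4}(v^k)=q^\tr\Phi_{J_4}(u^k)\leq\sum_{j\in J_4}\|u_j^k\|_1.
\]
Hence replacing $u_j^k$ by $v_j^k$ for $j\in J_4$ produces an element of $\mathcal U_1^\ast(\xi_k)$.
As $u^k$ solves Problem~\ref{prob:two},
\[
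 \sum_{j\in J_4}\int_0^Te^{\sigma t}|u_j^k|\,dt\leq\sum_{j\in J_4}\int_0^Te^{\sigma t}|v_j^k|\,dt.
\]
Weak lower semicontinuity now gives $C_\sigma(\hat u)\leq C_\sigma(u^\xi)$, and so $\hat u=u^\xi$ by uniqueness.

Finally, bang-off-bang controls satisfy $\|u\|_2^2=\|u\|_1$.
Thus \eqref{eq:limsup} and weak convergence imply $\|u^k-u^\xi\|_2\to0$.
The difference $d=u^k-u^\xi$ has integer values, so $\|d\|_0\leq\|d\|_1\leq\|d\|_2^2$.
The last claim follows from $V(\xi)=\|u^\xi\|_1$.
\end{proof}

\section{NUMBER OF SWITCHINGS}
\label{sec:sharp}
We next ask whether another choice among the maximum hands-off controls could guarantee fewer switchings.
The best possible guarantee for the inputs in $J$ is
\[
 N_J^\ast\triangleq\max_{\xi\in\mathcal R}\ \min_{u\in\mathcal U_0^\ast(\xi)}\ \sum_{j\in J}N(u_j).
\]

\subsection{Lower Bounds}
The following lemma turns switching functions into initial states at which switchings are unavoidable.

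\begin{lemma}
\label{lem:forced}
Suppose that no $\varphi_j^q$ is the constant $1$ or $-1$.
Put $u_j\triangleq\dez\varphi_j^q$ and $\xi\triangleq\Phi(u)$.
Then, for all $\zeta\in\mathcal R$ in some neighborhood of $\xi$, every $v\in\mathcal U_0^\ast(\zeta)$ satisfies $N(v_j)\geq N(u_j)$ for all $j$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:mult} gives $\mathcal U_1^\ast(\xi)=\{u\}$.
If the claim fails, there are an index $j$, states $\zeta_k\to\xi$, and controls $v^k\in\mathcal U_0^\ast(\zeta_k)$ with $N(v_j^k)\leq N(u_j)-1$.
A subsequence converges weakly to some $v\in\mathcal U(\xi)$.
By Theorem~\ref{thm:cont}, $\|v\|_1\leq\lim V(\zeta_k)=V(\xi)$, so $v=u$.
However, the $\{0,\pm1\}$-valued signals with at most $N(u_j)-1$ switchings form a compact, hence weakly closed, set that does not contain $u_j$.
This is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:sharp}
(a) For every plant \eqref{eq:plant} and every $J\subset\mathcal M$,
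\[
 2K_J\leq N_J^\ast\leq2K_J+|J|.
\]

(b) Let $n\geq2$, $m\geq1$, $\omega\geq0$, and $T>0$ be given.
There is a plant with these parameters, with $A$ Hurwitz and each $(A,b_j)$ controllable, that has the following property.
For all $\xi$ in a non-empty open set, the maximum hands-off control is unique, and each of its inputs switches exactly $2(n+\nu)-1$ times.
\end{theorem}
\begin{proof}
We use one observation.
If $f$ alternates at $t_0<\dots<t_\ell$ and $|f(t_i)|>1$ for all $i$, then $\dez f$ takes each of the values $1,0,-1$ on a subinterval of every $(t_{i-1},t_i)$.
Hence it switches at least $2\ell$ times in $(t_0,t_\ell)$.

(a) The upper bound is \eqref{eq:main}.
Let $q$ attain $K_J$.
For large $R$, no $R\varphi_j^q$ is the constant $1$ or $-1$, and the observation gives $N(\dez(R\varphi_j^q))\geq2S(\varphi_j^q)$ for all $j$.
Lemma~\ref{lem:forced}, applied to $Rq$, proves the lower bound.

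(b) By induction on $d$, we construct a real function $f$ that is a linear combination of $d$ exponentials and alternates at points
\[
 0=t_0<t_1<\dots<t_{d-1+\nu}<T.
\]
If $\omega=0$, start with $d=1$ and $f\equiv1$.
If $\omega>0$, start with $d=2$ and $f(t)=\sin\omega(t-\tau)$.
For small $\tau>0$, this function has $f(0)\neq0$ and the simple zeros $\tau+i\pi/\omega\in(0,T)$, $i=0,\dots,\nu$.

To pass from $d$ to $d+1$, choose $t'>0$ smaller than $T$ and all positive $t_i$, with $f(t')f(0)>0$.
For large $\beta>0$, the function $f(t)-2f(0)e^{-\beta t}$ has one new exponent and alternates at $0,t',t_1,\dots,t_{d-1+\nu}$.

Now let $d=n$ and $\ell\triangleq n-1+\nu$.
Since $t_\ell<T$, we have $e^{-aT}|f(T)|<\min_ie^{-at_i}|f(t_i)|$ for large $a>0$.
We can then choose $R>0$ so that $\psi(t)\triangleq Re^{-at}f(t)$ satisfies
\[
 |\psi(T)|<1<\min_{0\leq i\leq\ell}|\psi(t_i)|.
\]
Thus $\dez\psi$ switches at least $2\ell$ times in $(0,t_\ell)$, and at least once more in $(t_\ell,T)$.

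The $n$ exponents of $\psi$ are distinct and have negative real parts, and their largest imaginary part is $\omega$.
Take a real controllable pair $(A,b)$ such that these exponents are the eigenvalues of $A$, and put $B=[b,\dots,b]$.
The function $t\mapsto\psi(T-t)$ is annihilated by $\chi(d/dt)$, so it equals $\varphi_j^q$ for some $q$ and all $j$.
By Lemma~\ref{lem:forced}, each input needs at least $2\ell+1=2(n+\nu)-1$ switchings on a non-empty relatively open subset of $\mathcal R$.
This subset has interior points, because $\mathcal R$ is convex with non-empty interior.
Uniqueness and equality follow from \eqref{eq:nonsingular} and \eqref{eq:explicit}.
\end{proof}

For every controllable single-input plant, part (a) and Proposition~\ref{pro:K} give
\[
 \frac{2\omega T}{\pi}\leq N_{\mathcal M}^\ast\leq\frac{2\omega T}{\pi}+2n-1.
\]
Hence the growth rate in $T$ of \eqref{eq:explicit} is exact for each such plant.
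These statements concern the worst initial state.
We do not claim that $u^\xi$ has the fewest switchings for each individual $\xi$.

\subsection{Singular Initial States}
In this subsection, $m=1$ and $(A,B)$ is controllable, and we omit the index $j$.
We call $\xi\in\mathcal R$ {\em singular} if $\mathcal U_0^\ast(\xi)\neq\mathcal U_1^\ast(\xi)$, and we denote the set of singular states by $\mathcal R_{\rm s}$.
By \eqref{eq:nonsingular}, it is empty when $A$ is nonsingular.
Put
\[
 \mathcal P\triangleq\{\Phi(v):0\leq v\leq1\},
\]
which has non-empty interior by controllability.
Let $\Sigma_\ell\subset L^2$ be the compact set of $\{0,1\}$-valued signals with at most $\ell$ switchings.
The next lemma is a consequence of classical moment theory~\cite{KreNud}.

\begin{lemma}
\label{lem:sphere}
The set $\Sigma_\ell$ is homeomorphic to $\mathbb S^\ell$.
\end{lemma}
\begin{proof}
Put $\Psi(v)\triangleq(\int_0^Tt^iv\,dt)_{i=0}^\ell$ and $\mathcal Q\triangleq\{\Psi(v):0\leq v\leq1\}$.
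The set $\mathcal Q$ is compact and convex, contains $0$, and spans $\mathbb R^{\ell+1}$.
Hence its boundary $\partial\mathcal Q$ is homeomorphic to $\mathbb S^\ell$.

For a non-zero polynomial $P$ of degree at most $\ell$, the only maximizer of $\int_0^TPv\,dt$ over $0\leq v\leq1$ is $\mathbf 1_{\{P>0\}}\in\Sigma_\ell$.
Every element of $\Sigma_\ell$ arises in this way, with $P=\pm\prod_i(t-t_i)$ taken over its switching times.
The points of $\partial\mathcal Q$ are the maximizers over $\mathcal Q$ of non-zero linear functions.
Therefore $\Psi$ is a continuous bijection from the compact set $\Sigma_\ell$ onto $\partial\mathcal Q$.
\end{proof}

On the singular states, the worst case can be found exactly.

\begin{theorem}
\label{thm:singular}
Let $m=1$, let $(A,B)$ be controllable, and let $A$ be singular.
Then $\mathcal R_{\rm s}=\mathrm{int}\,\mathcal P\cup(-\mathrm{int}\,\mathcal P)$, and
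\begin{equation}
 \max_{\xi\in\mathcal R_{\rm s}}\ \min_{u\in\mathcal U_0^\ast(\xi)}N(u)=\max\{K,n\}.
 \label{eq:singular}
\end{equation}
Moreover, $N(u^\xi)\leq K+1$ for all $\xi\in\mathcal R_{\rm s}$.
\end{theorem}
\begin{proof}
If $\xi\in\mathcal R_{\rm s}$, then $\mathcal U_1^\ast(\xi)$ has more than one element, so $J_4=\{1\}$ in Lemma~\ref{lem:structure}.
Part (c) of that lemma gives $\xi\in s_1\,\mathrm{int}\,\mathcal P$, and \eqref{eq:J4} gives $N(u^\xi)\leq K+1$.

Conversely, let $\xi\in\mathrm{int}\,\mathcal P$; the case of $-\mathrm{int}\,\mathcal P$ is symmetric.
Since $\chi(0)=0$, the constant $1$ is a switching function.
By Lemma~\ref{lem:mult}, $\mathcal U_1^\ast(\xi)$ consists of the non-negative feasible controls.
By \eqref{eq:known}, $\mathcal U_0^\ast(\xi)$ consists of the $\{0,1\}$-valued ones.
For small $\varepsilon>0$, we can write $\xi=(1-\varepsilon)\Phi(v)+\varepsilon\Phi(1/2)$ with $0\leq v\leq1$.
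The feasible control $(1-\varepsilon)v+\varepsilon/2$ takes values in $(0,1)$, so $\xi\in\mathcal R_{\rm s}$.

To obtain \eqref{eq:singular}, it remains to prove
\begin{equation}
 \mathrm{int}\,\mathcal P\subset\Phi(\Sigma_\ell)\iff\ell\geq\max\{K,n\}.
 \label{eq:cover}
\end{equation}
For $q\in\mathbb S^{n-1}$, put $\gamma(q)\triangleq\mathbf 1_{\{\varphi^q>0\}}$.
By controllability, $\varphi^q$ has finitely many zeros in $[0,T]$.
Hence $\gamma(q)$ is the only maximizer of $q^\tr\Phi(v)$ over $0\leq v\leq1$, and $N(\gamma(q))=S(\varphi^q)\leq K$.
The map $\gamma$ is continuous by dominated convergence.

Assume the inclusion in \eqref{eq:cover}.
The set $\Phi(\Sigma_\ell)$ is the union of two Lipschitz images of an $\ell$-dimensional simplex.
It has positive measure in $\mathbb R^n$, so $\ell\geq n$.
It is also compact, so it contains $\mathcal P$.
Choose $q\in\mathbb S^{n-1}$ with $S(\varphi^q)=K$.
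The only $[0,1]$-valued signal with image $\Phi(\gamma(q))$ is $\gamma(q)$.
Thus $\gamma(q)\in\Sigma_\ell$, and $\ell\geq K$.

Now assume $\ell\geq\max\{K,n\}$, and suppose that some $\xi\in\mathrm{int}\,\mathcal P$ is not in $\Phi(\Sigma_\ell)$.
Then
\[
 F(v)\triangleq\frac{\Phi(v)-\xi}{\|\Phi(v)-\xi\|}
\]
defines a continuous map $\Sigma_\ell\to\mathbb S^{n-1}$.
Since $\ell\geq K$, the map $\gamma$ takes values in $\Sigma_\ell$.
Since $\ell>n-1$, Lemma~\ref{lem:sphere} shows that $\gamma$ is homotopic in $\Sigma_\ell$ to a constant map.
Hence $F\circ\gamma$ is homotopic to a constant map as well.

On the other hand, $\Phi(\gamma(q))$ maximizes $q^\tr\zeta$ over $\zeta\in\mathcal P$, and $\xi$ is an interior point.
Thus $q^\tr F(\gamma(q))>0$, and the segment from $q$ to $F(\gamma(q))$ avoids the origin.
Normalizing this segment gives a homotopy from the identity of $\mathbb S^{n-1}$ to $F\circ\gamma$.
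This contradiction proves \eqref{eq:cover}.
\end{proof}

If $\omega T\leq\pi$, then $K=n-1$ by Proposition~\ref{pro:K}.
In this case \eqref{eq:singular} equals $n$, the count familiar from Chebyshev systems~\cite{KreNud}, and $u^\xi$ meets it.
If $K\geq n$, the topological argument improves the guarantee $K+1$ by one.

\section{EXAMPLES}
\label{sec:example}
We first revisit the double integrator of~\cite{IkeNag15}, where
\[
 A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
 B=\begin{pmatrix}0\\1\end{pmatrix},\quad
 T=5,\quad\xi=\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Here $g(t)=(t,-1)^\tr$, and the switching functions are the affine functions.
The $L^1$-optimal controls are described by
\[
 0\leq u\leq1,\quad\int_0^5u\,dt=1,\quad\int_0^5tu\,dt=1.
\]
The control $\frac12\mathbf 1_{[0,2]}$ is $L^1$-optimal but not $L^0$-optimal.
Also, $\mathbf 1_E$ is a maximum hands-off control whenever $E\subset[0,2]$ has measure $1$ and is symmetric about $t=1$.
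Some of these controls have $N=\infty$, so no switching bound can cover all of $\mathcal U_0^\ast(\xi)$.

Let $\sigma\neq0$.
The affine function that agrees with $e^{\sigma t}$ at $t=1/2$ and $t=3/2$ exceeds $e^{\sigma t}$ exactly between these points.
By Lemma~\ref{lem:mult}, the solution of Problem~\ref{prob:two} is
\[
 u^\xi=\mathbf 1_{[1/2,\,3/2]}.
\]
Thus convex optimization returns the sparse control exhibited in~\cite{IkeNag15}.

For this plant, $K=1$ and $S((\varphi^q)')=0$ for all $q$.
Lemma~\ref{lem:structure}(b) and \eqref{eq:J4} give at most two switchings for every initial state, so $N_{\mathcal M}^\ast=2K$.
The single-input plants of Theorem~\ref{thm:sharp}(b) have $N_{\mathcal M}^\ast=2K+1$.
Both values allowed by Theorem~\ref{thm:sharp}(a) therefore occur.

Next, consider a controllable single-input plant of order $3$ with eigenvalues $0$ and $\pm\mathrm i$, and let $T=2\pi M$ for a positive integer $M$.
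Since $A$ is singular, \eqref{eq:old} does not apply.
The switching functions are $c_0+c_1\cos t+c_2\sin t$.
A non-zero one has at most two zeros per period, and $\cos t$ has $2M$ sign changes, so $K=2M$.
By Theorem~\ref{thm:main}, $u^\xi$ never switches more than $4M+1$ times.
By Theorem~\ref{thm:sharp}, some states require at least $4M$ switchings.
On the singular states, the worst case is exactly $\max\{2M,3\}$ by Theorem~\ref{thm:singular}.

\section{CONCLUSION}
\label{sec:conclusion}
For linear time-invariant systems with componentwise bounded inputs, we have obtained a maximum hands-off control from two convex problems, with neither normality nor controllability.
This control is continuous in the initial state, and each input switches at most $2(n+\nu)-1$ times.
For $n\geq2$, no smaller bound in terms of $n$, $m$, $\omega$, and $T$ is possible.
For a given plant, the number of switchings needed at the worst initial state lies between $2K$ and $2K+m$, where $K$ is the oscillation index.
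For controllable single-input plants with singular $A$, the worst case over the singular states is exactly $\max\{K,n\}$.

\section*{APPENDIX}
\section*{PROOF OF PROPOSITION \ref{pro:K}}
For the upper bound, we follow Voorhoeve~\cite{Voo}, using an averaging argument as in~\cite{KhoYak}.
Let $I$ be a compact interval of length $L>0$.
For a complex-valued analytic function $h\not\equiv0$ on $\mathbb R$, let $Z(h)$ be the number of its zeros in $I$, counted with multiplicity, and put
\[
 W(h)\triangleq\pi Z(h)+\int_I\Bigl|\im\frac{h'}{h}\Bigr|\,dt.
\]
For $\lambda\in\mathbb C$, the definition gives
\begin{equation}
 W(e^{\lambda t}h)\leq W(h)+|\im\lambda|\,L.
 \label{eq:shift}
\end{equation}

On $I$, write $h=P\rho e^{\mathrm i\vartheta}$, where $P$ is a real polynomial carrying the zeros of $h$, and $\rho>0$ and $\vartheta$ are real analytic.
Then $\im(h'/h)=\vartheta'$.
For $\theta\in[0,\pi)$, put
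\[
 h^{[\theta]}\triangleq\im(e^{-\mathrm i\theta}h)=P\rho\sin(\vartheta-\theta).
\]
The function $\vartheta$ has finitely many critical values on $I$.
Hence, for all but finitely many $\theta$,
\[
 Z(h^{[\theta]})=Z(h)+\#\{t\in I:\vartheta(t)\in\theta+\pi\mathbb Z\}.
\]
Since $\vartheta$ is piecewise monotone, the last term integrates over $[0,\pi)$ to $\int_I|\vartheta'|\,dt$.
Thus $W(h)=\int_0^\pi Z(h^{[\theta]})\,d\theta$.
If $h'\not\equiv0$, Rolle's theorem gives $Z(h^{[\theta]})\leq Z((h')^{[\theta]})+1$ for almost all $\theta$, and therefore
\begin{equation}
 W(h)\leq W(h')+\pi.
 \label{eq:rolle}
\end{equation}

Now let $f=\varphi_j^q\not\equiv0$.
Let $\lambda_1,\dots,\lambda_d$ be the roots, with multiplicity, of the monic polynomial $Q$ of least degree with $Q(d/dt)f=0$.
This polynomial is real and divides $\chi$.
Order the roots by increasing imaginary part, so that $-\im\lambda_1=\im\lambda_d=\omega_0$ with $0\leq\omega_0\leq\omega$.
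Define
\[
 f_1\triangleq f,\quad f_{k+1}\triangleq f_k'-\lambda_kf_k,\quad h_k\triangleq e^{-\lambda_kt}f_k.
\]
By the minimality of $Q$, none of $h_1,\dots,h_d$ vanishes identically.
The function $h_d$ is constant, so $W(h_d)=0$.
For $k<d$, we have $h_k'=e^{(\lambda_{k+1}-\lambda_k)t}h_{k+1}$.
From \eqref{eq:shift} and \eqref{eq:rolle},
\[
 W(h_k)\leq W(h_{k+1})+\pi+(\im\lambda_{k+1}-\im\lambda_k)L.
\]
Summation gives $W(h_1)\leq(d-1)\pi+2\omega_0L$.
Since $f$ is real, $W(h_1)=\pi Z(f)+\omega_0L$.
Hence
\[
 Z(f)\leq n-1+\omega L/\pi.
\]
Choose $I\subset(0,T)$ so that it contains all zeros of $f$ in $(0,T)$.
Then $S(f)\leq Z(f)$ and $L<T$.
The integer $S(f)-(n-1)$ is thus less than $\omega T/\pi$ if $\omega>0$, and at most $0$ if $\omega=0$.
In both cases, it is at most $\nu$.

For the lower bound, let $(A,b_j)$ be controllable.
The functions $\varphi_j^q$ form an $n$-dimensional space.
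Hence there are $n$ points of $[0,T]$ at which they take arbitrarily prescribed values, and alternating values give $K_j\geq n-1$.
If $\omega>0$, the space contains $e^{at}\sin\omega(t-\tau)$ for some real $a$ and all $\tau$.
For small $\tau>0$, this function changes sign at least $\nu+1=\lceil\omega T/\pi\rceil$ times in $(0,T)$.

\end{document}
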